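# Generic error bounds for differential systems of compactly coupled variational-hemivariational inequalities without smallness conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Known error bounds for differential systems of coupled variational-hemivariational inequalities require smallness conditions that make the solution unique. We remove these conditions for generic loads. The principal parts are strongly monotone, while the Lipschitz couplings and the relaxed monotone potentials have arbitrary size and act through compact operators. We assume memory of Volterra type, boundedness or coercivity, and that the load can perturb every term through which the memory acts. For a dense $G_\delta$ set of continuous loads, integrable solutions exist, and the $L^1$-distance to the solution set is bounded by a load-dependent modulus of the regularized gap function. The solution set need not be compact. Nevertheless it is Hausdorff continuous on this set of loads, and time stepping converges to it whichever branches are selected. For finite-dimensional systems with time-independent semialgebraic laws and memory that is Lipschitz in time, we bound the error by the square root of the supremum of the gap, for a prevalent set of loads. An example shows that every error bound can fail on a $C^1$-open set of loads, and that no prescribed rate holds generically. The results are applied to the contact of two elastic bodies.

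**KEYWORDS** Differential variational-hemivariational inequality; gap function; error bound; generic load; Young measure; contact problem

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 49J40; 34A60; 54E52; 74M15

## 1. Introduction

The system studied in this paper is built from the mappings

$$
\begin{array}{ll}
A:\mathcal D(A)\subset \mathbf U\to\mathbf U, & H:[0,T]\times\mathbf U\times\mathbf X_1\to\mathbf U,\\
F:[0,T]\times\mathbf X_2\times\mathbf X_1\to\mathbf X_1^*, & G:[0,T]\times\mathbf X_1\times\mathbf X_2\to\mathbf X_2^*,\\
Q:[0,T]\times\mathbf V_1\times\mathbf U\to\mathbf Y_1, & \Upsilon:\mathbf V_2\times\mathbf X_1\times\mathbf X_1\to\mathbb R,\\
J_1:\mathbf W_2\times\mathbf W_1\to\mathbb R, & J_2:\mathbf W_1\times\mathbf W_2\to\mathbb R,\\
\mathbf M:\mathbf X_1\to\mathbf W_1, & \mathbf N:\mathbf X_2\to\mathbf W_2,\\
\mathcal S_i:L^1(0,T;\mathbf X_1)\to C([0,T];\mathbf V_i), & \varphi:\mathbf X_2\to\mathbb R.
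\end{array}
$$

Here $0<T<\infty$, the $\mathbf X_i$ are separable reflexive Banach spaces, $P_i\subset\mathbf X_i$, and $\mathbf U,\mathbf V_i,\mathbf W_i$ are Banach spaces. Each $\mathbf Y_i$ is a Banach space embedded continuously and densely in $\mathbf X_i^*$, possibly $\mathbf X_i^*$ itself. We put $\mathbf E=\mathbf Y_1\times\mathbf Y_2\times\mathbf V_2$ and call $f=(f_1,f_2,f_3)\in C([0,T];\mathbf E)$ a *load*.

**Problem 1.1:** Find $x\in L^1(0,T;P_1)$, $z\in L^1(0,T;P_2)$ and a mild solution $u\in C([0,T];\mathbf U)$ of

$$u'=Au+H(t,u,x),\qquad u(0)=u_0,\tag{1}$$

such that, at a.e. time $t$ and for all $y\in P_1$, $v\in P_2$,

$$
\begin{aligned}
&\langle F(t,z,x)+Q(t,\mathcal S_1x,u),y-x\rangle+\Upsilon(\mathcal S_2x+f_3,x,y)-\Upsilon(\mathcal S_2x+f_3,x,x)\\
&\qquad+J_1^\circ(\mathbf Nz,\mathbf Mx;\mathbf My-\mathbf Mx)\ge\langle f_1,y-x\rangle,
\end{aligned}\tag{2}
$$

$$\langle G(t,x,z),v-z\rangle+J_2^\circ(\mathbf Mx,\mathbf Nz;\mathbf Nv-\mathbf Nz)+\varphi(v)-\varphi(z)\ge\langle f_2,v-z\rangle.\tag{3}$$

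The symbol $J_i^\circ$ denotes Clarke's directional derivative in the second variable. If $\Upsilon$ does not depend on the history, as in Section 4, then $\mathbf V_2=\{0\}$ and the load is a pair of forces.

Problem 1.1 belongs to the family of differential variational inequalities [3]. With $f_1=0$ and $f_3=0$, it was introduced by Hao-Wang-Han [2] as a model for two elastic bodies in contact. Regularized gap functions and their error bounds go back to Fukushima [4] and Yamashita-Fukushima [5]. Cen-Min-Nguyen-Yao [6] and Tam-Wu [7] extended them to differential variational-hemivariational inequalities. The work closest to ours is that of Tam-Chen [1], who obtained bounds, pointwise in time, for the coupled system.

The results of [1, 2] require

$$a_F>m_{J_1}\|\mathbf M\|^2+a_\Upsilon,\qquad a_G>m_{J_2}\|\mathbf N\|^2,$$

and a further inequality limiting the coupling. Conditions of this kind also underlie the well-posedness theory in [8] and recent work such as [9]. They make softening and friction small compared with stiffness. They therefore exclude multiple equilibria and snap-through, which are a main reason for using nonmonotone laws. This raises the question of whether a small gap still places a trajectory near a true solution once these conditions are dropped.

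Without smallness, Problem 1.1 is an inclusion with a discontinuous, nonconvex right-hand side. Approximate solutions may switch rapidly between equilibria and have no strongly convergent subsequence. Filippov's estimate [10] requires a Lipschitz right-hand side, and Pliś's example shows that continuity is not enough (see [11, Chapter 2]). Fort's theorem on generic continuity [12] does not apply directly, because the solution sets are not compact.

The contribution of this paper is threefold.

- Under the hypotheses of Section 2 (compact couplings, Volterra memory, and boundedness or coercivity), the gap function controls the $L^1$-distance to the solution set for a dense $G_\delta$ set of loads in $C([0,T];\mathbf E)$. No constant has to be small. The modulus depends on the load and is not explicit (Theorem 3.5).
- For finite-dimensional systems with time-independent semialgebraic laws and memory that is Lipschitz in time, the error is at most a constant times the square root of the supremum of the gap. This holds for almost every load in the sense of prevalence (Theorem 3.6).
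- Theorem 3.5 cannot be extended to generic $C^1$ loads, and its modulus cannot be prescribed (Example 3.7).

Several tools are classical: finite-dimensional reduction as in Smale [13], the category argument of Fort [12], relaxed controls [16], and Filippov's iteration [10]. Theorem 3.6 uses the irregular paths of Catellier-Gubinelli [14] and Galeati-Gubinelli [15]. The main new step is Proposition 3.4. It perturbs the load so that a measure-valued solution can be shadowed under all sufficiently fine switching patterns at once.

Section 2 contains the hypotheses and preliminary lemmas. Section 3 proves the error bounds. Section 4 treats the contact problem.

## 2. Preliminaries and hypotheses

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^1$ and supremum norms in time. Distances between trajectories are taken in $L^1$. The following hypotheses are in force throughout.

$\underline{\mathfrak h(A)}$: $A$ generates a $C_0$-semigroup, and $u_0\in\mathbf U$.

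$\underline{\mathfrak h(P)}$: $P_1$ and $P_2$ are nonempty, closed and convex.

$\underline{\mathfrak h(H,Q)}$: $H$ and $Q$ are continuous, and Lipschitz in their last two arguments uniformly in $t$.

$\underline{\mathfrak h(\mathcal S)}$: $(\mathcal S_ix)(t)=\int_0^t\mathcal K_i(t,s,x(s))\,ds$, where $\mathcal K_i$ is continuous and uniformly Lipschitz in $x$.

$\underline{\mathfrak h(\mathbf M,\mathbf N)}$: $\mathbf M$ and $\mathbf N$ are linear and compact.

$\underline{\mathfrak h(F,G)}$: $F$ and $G$ are jointly demicontinuous, continuous in $t$, and strongly monotone in their last arguments with constants $a_F,a_G>0$. Moreover,

$$\|F(t,z,x)-F(t,z',x)\|\le L_F\|\mathbf N(z-z')\|,\qquad \|G(t,x,z)-G(t,x',z)\|\le L_G\|\mathbf M(x-x')\|.$$

$\underline{\mathfrak h(\Upsilon,\varphi)}$: $\Upsilon(s,x,\cdot)$ and $\varphi$ are convex and continuous, and

$$\Upsilon(s,x,y')-\Upsilon(s,x,y)+\Upsilon(s',x',y)-\Upsilon(s',x',y')\le\big(a_\Upsilon\|\mathbf M(x-x')\|+b_\Upsilon\|s-s'\|\big)\|y-y'\|.$$

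$\underline{\mathfrak h(J)}$: Each $J_i(e,\cdot)$ is locally Lipschitz, and

$$J_i^\circ(e,r;r'-r)+J_i^\circ(e',r';r-r')\le m_{J_i}\|r-r'\|\big(\|r-r'\|+\|e-e'\|\big).$$

Let $\mathbf X=\mathbf X_1\times\mathbf X_2$, with $\|(x,z)\|^2=\|x\|^2+\|z\|^2$, and let $P=P_1\times P_2$. For $\xi=(x,z)$ and $\eta=(y,v)$ in $P$ and $g\in\mathbf E$, put

$$
\begin{aligned}
\Phi(t,g,\xi,\eta)={}&\langle F(t,z,x)-g_1,y-x\rangle+\Upsilon(g_3,x,y)-\Upsilon(g_3,x,x)+J_1^\circ(\mathbf Nz,\mathbf Mx;\mathbf My-\mathbf Mx)\\
&+\langle G(t,x,z)-g_2,v-z\rangle+J_2^\circ(\mathbf Mx,\mathbf Nz;\mathbf Nv-\mathbf Nz)+\varphi(v)-\varphi(z).
\end{aligned}
$$

$\underline{\mathfrak h(C)}$: Either $P$ is bounded, or there are $\eta_0\in P$ and $c,C>0$ such that $\Phi(t,g,\xi,\eta_0)\le-c\|\xi\|^2+C(1+\|g\|^2)$ for all $t,g,\xi$.

**Remark 2.1:** (i) No relation between the constants is assumed. Compared with [1], the main additional requirements are that the couplings act through $\mathbf M$ and $\mathbf N$, that $H$ is continuous in time, and that the history operators are integrals.

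(ii) Discontinuous solutions must be admitted. Consider $(-x-f)(y-x)\ge0$ on $[-1,1]$. If $f$ increases strictly from $-2$ to $2$, there is no continuous solution. If $|f|<1$, every measurable function with values $\pm1$ is a solution, so the solution set is not compact in $L^1$.

The state $p_\xi=(u,\mathcal S_1x,\mathcal S_2x)$ generated by $\xi\in L^1(0,T;\mathbf X)$ is the unique solution of an equation

$$p(t)=p_0(t)+\int_0^t\mathcal K(t,s,p(s),\xi(s))\,ds,\tag{4}$$

where $p_0$ and $\mathcal K$ are continuous and $\mathcal K$ is uniformly Lipschitz in $(p,\xi)$. For $p=(u,s_1,s_2)$ let $\mathcal Q(t,p)=(-Q(t,s_1,u),0,s_2)\in\mathbf E$, and set $\mathcal H\xi=\mathcal Q(\cdot,p_\xi)$. Gronwall's inequality gives

$$\|p_\xi(t)-p_{\xi'}(t)\|+\|\mathcal H\xi(t)-\mathcal H\xi'(t)\|\le C\int_0^t\|\xi-\xi'\|\,ds.\tag{5}$$

Thus an $L^1$ bound for the error in $(x,z)$ also bounds the error in $u$ uniformly in time.

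Let $\mathcal Z(t,g)=\{\xi\in P:\Phi(t,g,\xi,\eta)\ge0\ \text{for all }\eta\in P\}$. Problem 1.1 is equivalent to

$$\xi(t)\in\mathcal Z\big(t,f(t)+\mathcal H\xi(t)\big)\quad\text{for a.e. }t.\tag{6}$$

We denote its solution set by $\operatorname{Sol}(f)$.

**Lemma 2.1:** *There are $a>0$, elements $\ell_1,\dots,\ell_n\in\mathbf Y_1\times\mathbf Y_2$, and a continuous map $R:[0,T]\times\mathbf E\to P$, uniformly Lipschitz in $g$, with the following properties. Write*

$$\Lambda\xi=(\langle\ell_i,\xi\rangle)_{i\le n},\qquad \Lambda^*w=\Big(\sum_iw_i\ell_i,\,0\Big)\in\mathbf E,\qquad \Gamma(t,g,w)=w-\Lambda R(t,g+\Lambda^*w).$$

(i) $\Phi(t,g,\xi,\xi')+\Phi(t,g,\xi',\xi)\le-a\|\xi-\xi'\|^2+|\Lambda(\xi-\xi')|^2$.

(ii) *$\xi=R(t,g)$ if and only if $\xi\in\mathcal Z(t,g-\Lambda^*\Lambda\xi)$. Hence $\Lambda$ maps $\mathcal Z(t,g)$ bijectively onto the zeros of $\Gamma(t,g,\cdot)$, with inverse $w\mapsto R(t,g+\Lambda^*w)$.*

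(iii) *$\Gamma(t,g+\Lambda^*b,w)=\Gamma(t,g,w+b)-b$ for $b\in\mathbb R^n$.*

(iv) *There is $C_1$ such that $\|\xi\|+|\Lambda\xi|\le C_1(1+\|g\|)$ on $\mathcal Z(t,g)$, and $\Gamma(t,g,\cdot)$ has Brouwer degree one on every ball about $0$ of larger radius.*

*In particular, $\mathcal Z$ has closed graph and nonempty compact values.*

**Proof:** Apply $\mathfrak h(J)$ with $r'=r+\tau h$, divide by $\tau$ and let $\tau\downarrow0$. The upper semicontinuity and subadditivity of Clarke's derivative [17] give

$$J_i^\circ(e,r;h)\le J_i^\circ(e',r;h)+m_{J_i}\|e-e'\|\|h\|.$$

Together with the other hypotheses, this shows that $\Phi$ is upper semicontinuous in $(t,g,\xi)$. It is convex and continuous in $\eta$, and it vanishes at $\eta=\xi$.

Let $\mathbf K=(\mathbf M,\mathbf N)$ and $2a=\min(a_F,a_G)$. With $\zeta=\xi-\xi'$, the hypotheses yield

$$\Phi(t,g,\xi,\xi')+\Phi(t',g',\xi',\xi)\le-2a\|\zeta\|^2+\big(C\|\mathbf K\zeta\|+C\|g-g'\|+\varepsilon_{t,\xi}(t')\big)\|\zeta\|,\tag{7}$$

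where $\varepsilon_{t,\xi}(t')=\|F(t',z,x)-F(t,z,x)\|+\|G(t',x,z)-G(t,x,z)\|$.

The image of the dual unit ball under $C\mathbf K^*$ is relatively compact. It therefore has a finite $(a/2)$-net $\{\ell_i\}$ in the dense subspace $\mathbf Y_1\times\mathbf Y_2$, and $C\|\mathbf K\zeta\|\le\frac a2\|\zeta\|+\max_i|\langle\ell_i,\zeta\rangle|$. After rescaling the $\ell_i$, Young's inequality gives $C\|\mathbf K\zeta\|\|\zeta\|\le a\|\zeta\|^2+|\Lambda\zeta|^2$. This proves (i).

The bifunction $\Phi(t,g,\xi,\eta)+\Lambda\xi\cdot\Lambda(\eta-\xi)$ is strongly monotone, upper semicontinuous in $\xi$, and convex and continuous in $\eta$. On a closed convex subset of a reflexive space, such a bifunction has exactly one $\xi$ at which it is nonnegative for all $\eta$ [18]. Call this point $R(t,g)$. Then (ii) and (iii) hold by definition. By (7),

$$a\|R(t,g)-R(t',g')\|\le C\|g-g'\|+\varepsilon_{t,R(t,g)}(t'),$$

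which gives the stated continuity.

For (iv), suppose that $w=\lambda\Lambda\xi$, where $\xi=R(t,g+\Lambda^*w)$ and $\lambda\in[0,1]$. Testing with $\eta_0$ gives

$$\Phi(t,g,\xi,\eta_0)\ge-(1-\lambda)\Lambda\xi\cdot\Lambda(\eta_0-\xi)\ge-\tfrac14|\Lambda\eta_0|^2.$$

By $\mathfrak h(C)$, $\|\xi\|\le C(1+\|g\|)$. The case $\lambda=1$ gives the bound, and varying $\lambda$ gives a homotopy to the identity. ∎

**Lemma 2.2:** *Let $\Gamma_0:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, and let $B$ be a closed ball.*

(i) *For a.e. $b$, every solution of $\Gamma_0(w)=b$ is isolated and has local degree $\pm1$.*

(ii) *Let $q\ge1$ and $0<\rho\le1/q$, and let $\mathcal N$ be the union of the hyperplanes $\{w_i=jq\rho\}$, $i\le n$, $j\in\mathbb Z$. The set of $b$ with $\operatorname{dist}(b,\Gamma_0(\mathcal N\cap B))\le\rho$ has measure at most $C_2/q$, where $C_2$ depends only on $n$, $L$ and $B$.*

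**Proof:** (i) By Rademacher's theorem and the area formula, the points at which $\Gamma_0$ has no invertible derivative have a null image. Near any other point, $\Gamma_0$ is homotopic to its linearization on small spheres, without taking the value at the centre.

(ii) Cover $\mathcal N\cap B$ by $C(q\rho)^{-1}\rho^{1-n}$ balls of radius $\rho$. Each contributes a set contained in a ball of radius $(L+1)\rho$. ∎

We next recall some facts on Young measures [16, Chapter IV]. Given a closed ball $B\subset\mathbb R^n$, let $\mathcal Y$ be the set of measurable families $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $B$. It is convex, compact and metrizable in the *narrow* topology, which is the weak$^*$ topology of $L^1(0,T;C(B))^*$. A *control* is a measurable function $w:[0,T]\to B$, identified with $(\delta_{w(t)})$. Continuous controls are dense in $\mathcal Y$.

We also use the stronger, separable metric

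$$\mathsf d(\nu,\mu)=\int_0^TW_1(\nu_t,\mu_t)\,dt,$$

where $W_1$ is the Wasserstein distance. On controls it is the $L^1$-distance. Optimal couplings can be chosen measurably in $t$ [19, Corollary 5.22]. Compactness of Young measures on $B\times B$ then shows that $\mathsf d$ is narrowly lower semicontinuous. If $w$ is a control, then $\mathsf d(w,\cdot)$ is narrowly continuous.

**Lemma 2.3:** *Let controls $w_k$ converge narrowly to $\sigma$, and let $\mu\in\mathcal Y$ and $\varepsilon>0$. There are controls $w_k'$ converging narrowly to $\mu$ with $\limsup_k\|w_k'-w_k\|_1\le\mathsf d(\sigma,\mu)+\varepsilon$.*

**Proof:** Let $\pi_t$ be optimal couplings of $\sigma_t$ and $\mu_t$. Partition $B$ into finitely many Borel sets $B_i$ of diameter at most $\varepsilon/(2T)$ whose relative boundaries are null for $\int\sigma_t\,dt$. When $w_k(t)\in B_i$, put $\mu_{k,t}=\pi_t(B_i\times\cdot)/\sigma_t(B_i)$, using a fixed probability measure if the denominator vanishes.

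Since $\mathbf 1_{B_i}(w_k)\to\sigma_\cdot(B_i)$ weakly$^*$ in $L^\infty$, we have $\mu_k\to\mu$ narrowly and $\limsup\mathsf d(w_k,\mu_k)\le\mathsf d(\sigma,\mu)+\varepsilon$. It remains to approximate each $\mu_k$ by a control, using the narrow continuity of $\mathsf d(w_k,\cdot)$. ∎

## 3. Main results

Fix arbitrary $\omega_1,\omega_2>0$ and define

$$\Delta(t,g,\xi)=\sup_{\eta=(y,v)\in P}\Big(-\Phi(t,g,\xi,\eta)-\frac{\|x-y\|^2}{2\omega_1}-\frac{\|z-v\|^2}{2\omega_2}\Big).\tag{8}$$

This function is nonnegative and lower semicontinuous. For $\xi\in L^1(0,T;P)$ put

$$\Delta_f[\xi](t)=\Delta\big(t,f(t)+\mathcal H\xi(t),\xi(t)\big).$$

This is the sum $\Delta_{\omega_1}+\Theta_{\omega_2}$ of the two regularized gap functions of [1].

**Proposition 3.1:** *For $\xi\in P$ we have $\|\xi-R(t,g+\Lambda^*\Lambda\xi)\|\le C\Delta(t,g,\xi)^{1/2}$. Moreover, $\Delta(t,g,\xi)=0$ if and only if $\xi\in\mathcal Z(t,g)$.*

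**Proof:** Let $\hat\xi=R(t,g+\Lambda^*\Lambda\xi)$. Lemma 2.1(ii) gives $\Phi(t,g,\hat\xi,\xi)\ge|\Lambda(\xi-\hat\xi)|^2$. Hence $-\Phi(t,g,\xi,\hat\xi)\ge a\|\xi-\hat\xi\|^2$ by Lemma 2.1(i). In (8) take $\eta=\xi+\theta(\hat\xi-\xi)$ with $\theta=\min(1,a\omega_1,a\omega_2)$. Convexity gives $\Delta\ge\frac12\theta a\|\xi-\hat\xi\|^2$. The last assertion follows from this estimate, Lemma 2.1(ii) and (8). ∎

We shall consider trajectories satisfying

$$\xi(t)=R\big(\tau(t),g(\tau(t))+\Lambda^*\Lambda\xi(t)\big)+e(t),\qquad g=f+\mathcal H\xi,\tag{9}$$

with $\tau$ measurable and $0\le\tau(t)\le t$. A sequence $(\xi_k)$ is *approximating for $f$* if it satisfies (9) with $\|e_k\|_1\to0$ and $\tau_k(t)\to t$ uniformly. Three kinds of sequences have this property.

(a) Trajectories with $\int_0^T\Delta_f[\xi_k]^{1/2}dt\to0$, by Proposition 3.1.

(b) Solutions $\xi_k\in\operatorname{Sol}(f_k)$ with $f_k\to f$, because $R$ is Lipschitz.

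(c) *Time-stepping solutions* on partitions whose mesh tends to zero. Such a function equals, on $[t_j,t_{j+1})$, an arbitrary element of $\mathcal Z(t_j,f(t_j)+\mathcal H\xi(t_j))$. This set is nonempty and depends only on the earlier steps.

If (9) holds, then $\xi-e\in\mathcal Z(\tau,g(\tau)+\Lambda^*\Lambda e)$. Consequently

$$\|\xi(t)\|+|\Lambda\xi(t)|\le C_1\big(1+\|g(\tau(t))\|\big)+C\|e(t)\|,\tag{10}$$

and (5) with Gronwall's inequality gives

$$\|\xi\|_1+\|\mathcal H\xi\|_\infty\le C_3\big(1+\|f\|_\infty+\|e\|_1\big).\tag{11}$$

Fix $m\in\mathbb N$, and let $\mathcal F_m$ be the open ball $\{\|f\|_\infty<m\}$. Compose $\mathcal Q$ with the radial retraction onto the ball of radius $m'=C_3(2+m)$. The retraction is Lipschitz and does not increase norms, so the proof of (11) still bounds the original $\mathcal H\xi$. Therefore, for $f\in\mathcal F_m$ and $\|e\|_1\le1$, the trajectories satisfying (9) are unchanged. Until the end of the proof of Theorem 3.5 we may thus assume $\|\mathcal Q\|\le m'$.

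Let $B$ be the closed ball about $0$ of radius $R_0=C_1(1+m+m')+3$, and let $\Omega_0$ be the open ball of radius $R_0-2$. When $\|g\|\le m+m'$, the zeros of $\Gamma(t,g,\cdot)$ have norm at most $R_0-3$, and its degree on $\Omega_0$ is one. Let $L\ge1$ be a Lipschitz constant of $\Gamma$ in $g$ and in $w$.

For $\nu\in\mathcal Y$, consider

$$p(t)=p_0(t)+\int_0^t\!\!\int_B\mathcal K\big(t,s,p(s),R(s,g(s)+\Lambda^*w)\big)\,d\nu_s(w)\,ds,\tag{12}$$

$$g=f+\mathcal Q(\cdot,p).\tag{13}$$

By Picard iteration, (12) has a unique solution for given $(g,\nu)$. Likewise (12)–(13) has a unique solution for given $(f,\nu)$, whose second component we denote by $g[f,\nu]$. We call $\nu$ a *relaxed solution*, and write $\nu\in\operatorname{Rel}(f)$, if

$$\int_0^T\!\!\int_B\big|\Gamma(t,g[f,\nu](t),w)\big|\,d\nu_t(w)\,dt=0.$$

For a control $w$, put $\xi[f,w]=R(\cdot,g[f,w]+\Lambda^*w)$. Then $g[f,w]=f+\mathcal H\xi[f,w]$. By Lemma 2.1(ii), $\xi[f,w]\in\operatorname{Sol}(f)$ whenever the control $w$ belongs to $\operatorname{Rel}(f)$.

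**Proposition 3.2:** *The following statements hold for loads in $\mathcal F_m$.*

(i) *There is $C_0\ge1$ such that*

$$\|g[f,\nu](t)-g[f',\nu'](t)\|\le C_0\Big(\|f-f'\|_\infty+\int_0^tW_1(\nu_s,\nu_s')\,ds\Big).\tag{14}$$

*The map $(f,\nu)\mapsto g[f,\nu]\in C([0,T];\mathbf E)$ is continuous for the narrow topology, and $\operatorname{Rel}$ has closed graph.*

(ii) *Let $t\mapsto D(t)\subset B$ be measurable with nonempty closed values, and let $\mathcal C=\{\nu:\nu_t(D(t))=1\text{ a.e.}\}$. Suppose that $\Gamma(t,g[f,\nu](t),\cdot)$ has a zero in $D(t)$ for every $\nu\in\mathcal C$ and a.e. $t$. Then $\mathcal C$ meets $\operatorname{Rel}(f)$. In particular, $\operatorname{Rel}(f)\ne\emptyset$.*

(iii) *If $(\xi_k)$ is approximating for $f$, there are controls $w_k$ with $\|\xi_k-\xi[f,w_k]\|_1\to0$, all of whose narrow cluster points lie in $\operatorname{Rel}(f)$.*

**Proof:** (i) The integrand of (12) is Lipschitz in $(p,g,w)$, so Gronwall's inequality gives (14). Let $\nu_k\to\nu$, and freeze $(p,g)$ at the solution for $(f,\nu)$. The integrand is then continuous in $(t,s,w)$ on a compact set. It is a uniform limit of continuous functions with finite-dimensional range, so its integral against $\nu_k-\nu$ over $[0,t]\times B$ tends to zero. By equicontinuity, the convergence is uniform in $t$. Gronwall's inequality gives $g[f,\nu_k]\to g[f,\nu]$. With (14), this proves joint continuity, and closedness of the graph follows.

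(ii) The set $\mathcal C$ is convex and compact. To $\nu\in\mathcal C$ assign the set of $\nu'\in\mathcal C$ with $\iint|\Gamma(t,g[f,\nu](t),w)|\,d\nu_t'\,dt=0$. This set is convex, and it is nonempty by measurable selection. The correspondence has closed graph by (i), so the Kakutani–Fan–Glicksberg theorem gives a fixed point. For the last assertion take $D(t)=B$.

(iii) Let $w_k(t)$ be the projection of $\Lambda\xi_k(t)$ onto $B$. By (10), $|w_k-\Lambda\xi_k|\le C\|e_k\|$. Put $\bar\xi_k=\xi[f,w_k]$. By (i), the functions $g[f,w_k]$ lie in a compact subset of $C([0,T];\mathbf E)$. Since $R$ is uniformly continuous on compact sets, (9) and (5) give

$$\|\xi_k(t)-\bar\xi_k(t)\|\le o(1)+C\|e_k(t)\|+C\int_0^t\|\xi_k-\bar\xi_k\|\,ds,$$

with $o(1)$ uniform in $t$. Hence $\|\xi_k-\bar\xi_k\|_1\to0$. It follows that $\Gamma(\cdot,g[f,w_k],w_k)=w_k-\Lambda\bar\xi_k\to0$ in $L^1$. Now pass to the limit using (i). ∎

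The next notion converts narrow closeness into strong closeness.

**Definition 3.3:** A load $f\in\mathcal F_m$ is *$\delta$-stable at $\mu\in\mathcal Y$* if there are a neighbourhood $O$ of $f$ and a narrow neighbourhood $\mathcal V$ of $\mu$ with the following property: for every $f'\in O$ and every control $w\in\mathcal V$, some $\nu\in\operatorname{Rel}(f')$ satisfies $\mathsf d(w,\nu)\le\delta$.

**Proposition 3.4:** *Let $O\subset\mathcal F_m$ be nonempty and open, $\mu\in\mathcal Y$ and $\delta>0$. Suppose that every $f\in O$ has a relaxed solution $\nu$ with $\mathsf d(\nu,\mu)\le\delta$. Then some $\tilde f\in O$ is $\delta$-stable at some $\tilde\mu$ with $\mathsf d(\tilde\mu,\mu)\le2\delta$.*

**Proof:** Let $O$ contain the open ball of radius $2r$ about $f_0$. Let $\beta\in(0,1)$ be a small number, to be fixed in Step 3 in terms of $r$, $\delta$, $m$ and the data. We call a bounded open set $\Omega\subset\mathbb R^n$ *essential* at $(t,g)$ if $\Gamma(t,g,\cdot)$ has no zero on $\partial\Omega$ and has nonzero degree on $\Omega$.

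*Step 1. A relaxed solution that stays near essential sets.* Let $\mathcal O_\beta$ be the set of $(t,g)$ such that, for every zero $w$ of $\Gamma(t,g,\cdot)$, the open ball $B_\beta(w)$ contains the closure of an essential set. The zero set is compact, so finitely many essential sets suffice. The same finite family serves at all nearby $(t,g)$, because $\Gamma$ is continuous and its zeros are locally bounded. Thus $\mathcal O_\beta$ is open. By Lemmas 2.1(iii) and 2.2(i), for every $(t,g)$ we have $(t,g+\Lambda^*b)\in\mathcal O_\beta$ for a.e. $b$.

Let $B_0\subset\mathbb R^n$ be a closed ball about $0$ on which $|b|\le1$ and $\|\Lambda^*b\|\le r$. Choose continuous functions $b_k:[0,T]\to B_0$ converging narrowly to the uniform distribution on $B_0$. By assumption there are $\nu_k\in\operatorname{Rel}(f_0+\Lambda^*b_k)$ with $\mathsf d(\nu_k,\mu)\le\delta$. The translate $\nu_k'$ of $\nu_k$ by $b_k$ still lies in $\mathcal Y$, and (12)–(13) give

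$$g_k:=g[f_0+\Lambda^*b_k,\nu_k]=g[f_0,\nu_k']+\Lambda^*b_k.$$

By Proposition 3.2(i), along a subsequence $g[f_0,\nu_k']$ converges uniformly to some $\bar g$.

For $s>0$, consider the closed set of $(t,b)\in[0,T]\times B_0$ for which $(t,\bar g(t)+\Lambda^*b)$ has distance at most $s$ from the complement of $\mathcal O_\beta$. As $s\downarrow0$, these sets decrease to a set which is null by Fubini's theorem. The portmanteau theorem therefore gives

$$\big|\{t:(t,g_k(t))\notin\mathcal O_\beta\}\big|\to0.$$

Fix $k$ for which this measure is less than $\beta$. Write $f^*=f_0+\Lambda^*b_k$, $\nu^*=\nu_k$, $g^*=g_k$ and $\Gamma_t=\Gamma(t,g^*(t),\cdot)$.

Take a compact set of times of measure greater than $T-\beta$ on which $(t,g^*(t))\in\mathcal O_\beta$, and cover it by finitely many intervals as above. This divides $[0,T]$ into finitely many closed intervals $I$. Each carries a finite family $\mathcal U_I$ of subsets of $\Omega_0$ that are essential at $(t,g^*(t))$ for all $t\in I$. The intervals are of two types.

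- On a *good* interval, every zero $w$ of $\Gamma_t$ satisfies $\overline\Omega\subset B_\beta(w)$ for some $\Omega\in\mathcal U_I$.
- The other intervals have total length less than $\beta$, and on them $\mathcal U_I=\{\Omega_0\}$.

Choose $\varepsilon\in(0,\beta]$ such that $|\Gamma_t|>\varepsilon$ on $\partial\Omega$ whenever $t\in I$ and $\Omega\in\mathcal U_I$.

*Step 2. Cubes whose margin is proportional to their size.* Choose $q\ge1$ so large that $C_2/q$ is less than the volume of $\{|b|<\varepsilon/2\}$. Put

$$\lambda=4\sqrt n\,LC_0q,\qquad\rho(t)=\rho_0e^{\lambda t},$$

where $\rho_0>0$ is so small that $L\sqrt n\,q\rho(T)<\varepsilon/2$ and $\rho(T)\le\delta/2$. Note that $q$ and $\lambda$ do not depend on $\rho_0$.

Fix $t\in I$. By Lemma 2.2(ii) there is $b$ with $|b|<\varepsilon/2$ such that $|\Gamma_t-b|>\rho(t)$ at all points of $B$ on the grid of spacing $q\rho(t)$. Let $\Omega\in\mathcal U_I$. Then $\deg(\Gamma_t,\Omega,b)\ne0$. If a closed grid cube contains a solution of $\Gamma_t=b$ lying in $\Omega$, then $|\Gamma_t|<\varepsilon$ on that cube. The cube therefore misses $\partial\Omega$ and lies in $\Omega$. By additivity of the degree, one such cube has nonzero degree.

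These properties persist at nearby times. By compactness of each $I$, we obtain a step function $b(t)$ with $|b(t)|<\varepsilon/2$ and piecewise constant closed cubes $D_\Omega(t)\subset\Omega$, for $\Omega\in\mathcal U_I$, such that

$$\operatorname{diam}D_\Omega(t)\le2\sqrt n\,q\rho(t),\qquad|\Gamma_t-b(t)|>\rho(t)\ \text{ on }\partial D_\Omega(t),\qquad\deg\big(\Gamma_t,\operatorname{int}D_\Omega(t),b(t)\big)\ne0.\tag{15}$$

Let $c_\Omega(t)$ be the centre of the translated cube $D_\Omega(t)-b(t)\subset B$.

*Step 3. Construction of the load.* Choose a continuous $\tilde b$ with $|\tilde b|\le\varepsilon/2$ which equals $b$ outside a set $I_0$ with $|I_0|\le\rho_0/(8LC_0R_0)$. Put $\tilde g=g^*+\Lambda^*\tilde b$.

On a good interval, let $\tilde\mu_t$ be the image of $\nu_t^*$ under $w\mapsto c_\Omega(t)$, where $\Omega$ is the first member of $\mathcal U_I$ with $\overline\Omega\subset B_\beta(w)$. Elsewhere let $\tilde\mu_t=\delta_{c_{\Omega_0}(t)}$. Then $\mathsf d(\tilde\mu,\nu^*)\le2(T+R_0)\beta$.

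Let $\tilde p$ solve (12) with the data $(\tilde g,\tilde\mu)$, and define

$$\tilde f=\tilde g-\mathcal Q(\cdot,\tilde p).$$

Then $g[\tilde f,\tilde\mu]=\tilde g$. Compare (12) for $(\tilde g,\tilde\mu)$ and for $(g^*,\nu^*)$. Gronwall's inequality gives $\|\tilde f-f^*\|_\infty\le C\beta$, with $C$ depending only on $m$ and the data. We fix $\beta$ so that $C\beta<r$ and $2(T+R_0)\beta\le\delta$. Then $\tilde f\in O$ and $\mathsf d(\tilde\mu,\mu)\le2\delta$.

*Step 4. Stability.* For a control $w$, choose measurably a centre $\hat w(t)=c_{\Omega(t)}(t)$ nearest to $w(t)$. The distance to the set of centres is an admissible integrand that vanishes on the support of $\tilde\mu_t$. Hence, as $w\to\tilde\mu$ narrowly, we have $\|w-\hat w\|_1\to0$ and $\hat w\to\tilde\mu$ narrowly. By Proposition 3.2(i), for all $(f,w)$ in a neighbourhood of $(\tilde f,\tilde\mu)$,

$$\|w-\hat w\|_1\le\delta/2,\qquad L\|g[f,\hat w]-\tilde g\|_\infty\le\rho_0/4.$$

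Fix such a pair. Put $D(t)=D_{\Omega(t)}(t)-b(t)$ for $t\notin I_0$, and $D(t)=B$ for $t\in I_0$. If $\nu_t(D(t))=1$ a.e., then

$$\int_0^tW_1(\nu_s,\delta_{\hat w(s)})\,ds\le2R_0|I_0|+\frac{2\sqrt n\,q}{\lambda}\rho(t)\le\frac{3\rho(t)}{4LC_0}.\tag{16}$$

By (14), $L\|g[f,\nu](t)-\tilde g(t)\|\le\rho(t)$.

For $t\notin I_0$, (15) and Lemma 2.1(iii) show that $\Gamma(t,\tilde g(t),\cdot)$ has nonzero degree on $\operatorname{int}D(t)$ and norm greater than $\rho(t)$ on $\partial D(t)$. Hence $\Gamma(t,g[f,\nu](t),\cdot)$ has a zero in $D(t)$. For $t\in I_0$ this holds by the choice of $B$. Proposition 3.2(ii) now gives $\nu\in\operatorname{Rel}(f)$ concentrated on $D(\cdot)$. By (16), $\mathsf d(w,\nu)\le\delta/2+\rho(T)\le\delta$. ∎

We can now prove the main result.

**Theorem 3.5:** *Under the hypotheses of Section 2, there is a dense $G_\delta$ set $\mathcal R\subset C([0,T];\mathbf E)$ such that the following statements hold for every $f\in\mathcal R$.*

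(i) *$\operatorname{Sol}(f)\ne\emptyset$. There is a nondecreasing function $\Pi_f:[0,\infty)\to[0,\infty)$, with $\Pi_f(s)\to0$ as $s\to0$, such that*

$$\operatorname{dist}\big(\xi,\operatorname{Sol}(f)\big)\le\Pi_f\Big(\int_0^T\Delta_f[\xi](t)^{1/2}\,dt\Big)\tag{17}$$

*for every $\xi\in L^1(0,T;P)$ for which the integral is finite.*

(ii) *If $f_k\in\mathcal R$ and $f_k\to f$, then $\operatorname{Sol}(f_k)\to\operatorname{Sol}(f)$ in the Hausdorff distance of $L^1$.*

(iii) *Every sequence of time-stepping solutions with mesh tending to zero satisfies $\operatorname{dist}(\xi_k,\operatorname{Sol}(f))\to0$.*

**Proof:** *Step 1. The generic set.* Let $\{\mu_j\}$ be countable and $\mathsf d$-dense in $\mathcal Y$. For rational $\delta>0$ define

$$
\begin{aligned}
\mathcal A_{j,\delta}&=\{f\in\mathcal F_m:\ \mathsf d(\nu,\mu_j)\le\delta\text{ for some }\nu\in\operatorname{Rel}(f)\},\\
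\mathcal B_{j,\delta}&=\{f\in\mathcal F_m:\ f\text{ is }\delta\text{-stable at some }\mu\text{ with }\mathsf d(\mu,\mu_j)\le2\delta\}.
\end{aligned}
$$

The first set is closed in $\mathcal F_m$, by compactness of $\mathcal Y$, Proposition 3.2(i) and lower semicontinuity of $\mathsf d$. The second is open by definition. By Proposition 3.4, the open set $(\mathcal F_m\setminus\mathcal A_{j,\delta})\cup\mathcal B_{j,\delta}$ is dense in $\mathcal F_m$. The intersection $\mathcal R_m$ of these sets is a dense $G_\delta$ subset of $\mathcal F_m$.

Let $f\in\mathcal R_m$, $\nu\in\operatorname{Rel}(f)$, and let $\delta>0$ be rational. Choosing $\mu_j$ within $\delta$ of $\nu$, we see that $f$ is $\delta$-stable at some $\mu$ with $\mathsf d(\mu,\nu)\le3\delta$. Suppose now that $f_k\to f$ and that controls $w_k$ converge narrowly to $\sigma$. By Lemma 2.3 and Definition 3.3, for all large $k$ there are controls $w_k'$ and $\nu_k\in\operatorname{Rel}(f_k)$ with

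$$\|w_k'-w_k\|_1\le\mathsf d(\sigma,\nu)+4\delta,\qquad\mathsf d(w_k',\nu_k)\le\delta.\tag{18}$$

*Step 2. From relaxed to exact solutions.* Let $\operatorname{Rel}_0(f)$ be the set of controls in $\operatorname{Rel}(f)$. We claim that, for $f\in\mathcal R_m$, every control $w$ and every $\nu\in\operatorname{Rel}(f)$,

$$\operatorname{dist}\big(w,\operatorname{Rel}_0(f)\big)\le\mathsf d(w,\nu).\tag{19}$$

Take positive rationals $\delta_i$ with small sum, and start from $(w^0,\nu^0)=(w,\nu)$. Applying (18) to constant sequences, we obtain controls $w^i$ and $\nu^i\in\operatorname{Rel}(f)$ with

$$\|w^{i+1}-w^i\|_1\le\mathsf d(w^i,\nu^i)+4\delta_i,\qquad\mathsf d(w^{i+1},\nu^{i+1})\le\delta_i.$$

The $w^i$ converge in $L^1$ to a control $w^\infty$, and $\|w^\infty-w\|_1\le\mathsf d(w,\nu)+5\sum_i\delta_i$. Also $\nu^i\to w^\infty$, so $w^\infty\in\operatorname{Rel}(f)$. This proves (19). Since $\operatorname{Rel}(f)\ne\emptyset$, it follows that $\operatorname{Sol}(f)\ne\emptyset$.

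*Step 3. Approximating sequences.* Let $f,f_k\in\mathcal R_m$ with $f_k\to f$, and let $(\xi_k)$ be approximating for $f$. We show that

$$\operatorname{dist}\big(\xi_k,\operatorname{Sol}(f_k)\big)\to0.\tag{20}$$

Take $w_k$ from Proposition 3.2(iii). It suffices to treat a subsequence along which $w_k\to\nu\in\operatorname{Rel}(f)$. By (18) with $\sigma=\nu$, for large $k$ there is $\nu_k\in\operatorname{Rel}(f_k)$ with $\mathsf d(w_k,\nu_k)\le5\delta$. As $\delta$ is arbitrary, (19) for $f_k$ gives $\operatorname{dist}(w_k,\operatorname{Rel}_0(f_k))\to0$. By (14), the map $(f,w)\mapsto\xi[f,w]$ is Lipschitz into $L^1$. This proves (20).

*Step 4. Conclusion.* Put

$$\mathcal R=\bigcap_m\big(\mathcal R_m\cup\{\|f\|_\infty>m\}\big).$$

Given $f\in\mathcal R$, take $m>\|f\|_\infty$. Let $\Pi_f(s)$ be the supremum of $\operatorname{dist}(\xi,\operatorname{Sol}(f))$ over all $\xi$ with $\int\Delta_f[\xi]^{1/2}dt\le s$. It is finite by (11) and Proposition 3.1.

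Apply (20) with the constant sequence of loads $f$. For sequences of type (a), this gives $\Pi_f(s)\to0$. For type (c), it gives (iii). For type (b), it gives one half of (ii). The other half is (20) with arbitrary $\xi_k\in\operatorname{Sol}(f)$. ∎

To obtain a rate, we add a structural hypothesis.

$\underline{\mathfrak h(SA)}$: The spaces $\mathbf X_i$, $\mathbf W_i$ and $\mathbf V_2$ are finite-dimensional, and $\mathbf E$ is identified with $\mathbb R^d$. The data $P_i,F,G,\Upsilon,J_i,\varphi$ are semialgebraic and independent of $t$. The functions $\mathcal H\xi$ are Lipschitz in $t$, uniformly for $\xi$ in bounded subsets of $L^\infty$.

Following [14], a continuous path $f$ is *$\alpha$-irregular* if there are $C,\gamma>0$ such that

$$\Big|\int_s^te^{i\theta\cdot f(r)}\,dr\Big|\le C(t-s)^\gamma(1+|\theta|)^{-\alpha}\qquad(0\le s<t\le T,\ \theta\in\mathbb R^d).\tag{21}$$

Fractional Brownian motion with Hurst index $\mathsf h$ is almost surely $\alpha$-irregular for every $\alpha<1/(2\mathsf h)$ [14]. The paths that are $\alpha$-irregular for every $\alpha$ form a prevalent subset of $C([0,T];\mathbb R^d)$ [15].

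**Theorem 3.6:** *Assume the hypotheses of Section 2 and $\mathfrak h(SA)$. Let $f$ be the sum of a Lipschitz path and an $\alpha$-irregular path with $\alpha>d+1$. Then $\operatorname{Sol}(f)\ne\emptyset$, and there is $C_f$ such that*

$$\operatorname{dist}\big(\xi,\operatorname{Sol}(f)\big)\le C_f\,\big\|\Delta_f[\xi]\big\|_\infty^{1/2}\qquad\text{for all }\xi\in L^1(0,T;P).\tag{22}$$

*In particular, (22) holds for a prevalent set of continuous loads. It also holds almost surely for a Lipschitz load plus any nonzero multiple of a $d$-dimensional fractional Brownian motion with $\mathsf h<1/(2d+2)$.*

**Proof:** *Step 1. The map $\mathcal Z$ is Lipschitz on average.* Fix $r>0$. For $|g|\le r$ put

$$o_\varepsilon(g)=\sup\big\{d_H(\mathcal Z(g),\mathcal Z(g')):|g'|\le r,\ |g'-g|\le\varepsilon\big\},$$

where $d_H$ is the Hausdorff distance, and put $o_\varepsilon=0$ elsewhere. We claim that

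$$\int_{\mathbb R^d}o_\varepsilon(g)\,dg\le C\varepsilon.\tag{23}$$

Since $o_\varepsilon$ is bounded, we may assume $\varepsilon\le1$. We use Wongkew's estimate [20]: within a fixed ball, the $\varepsilon$-neighbourhood of the zero set of a nonzero polynomial has volume at most $C\varepsilon$, where $C$ depends only on the ball, the dimension and the degree.

The map $\mathcal Z$ is semialgebraic. The set $Z_\infty$ on which it has infinitely many values is semialgebraic, and it is null by Lemmas 2.1 and 2.2(i) and Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial, and its $\varepsilon$-neighbourhood contributes at most $C\varepsilon$ to (23).

The finite fibres of a semialgebraic set have bounded cardinality [21]. Ordering them lexicographically, with repetitions, we write $\mathcal Z(g)=\{\sigma_1(g),\dots,\sigma_N(g)\}$ off $Z_\infty$, with semialgebraic $\sigma_i$. Set $\sigma_i=0$ on $Z_\infty$. Let $h$ be a coordinate of some $\sigma_i$, with $|h|\le C'$ on the ball of radius $r$. For $g,g'$ in this ball with $|g-g'|\le\varepsilon$,

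$$|h(g)-h(g')|\le\int_{-C'}^{C'}\mathbf 1\big\{\operatorname{dist}(g,\partial\{h>s\})\le\varepsilon\big\}\,ds.$$

Each boundary $\partial\{h>s\}$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $s$. Integration in $g$ proves (23).

*Step 2. Occupation densities.* Let $\xi$ range over a bounded subset of $L^\infty$. Then $g=f+\mathcal H\xi$ is a fixed irregular path plus a uniformly Lipschitz one. Integration by parts and (21) give

$$\Big|\int_Ie^{i\theta\cdot g(t)}\,dt\Big|\le C|I|^\gamma(1+|\theta|)^{1-\alpha}$$

for every interval $I$. The right-hand side is integrable in $\theta$. Hence the occupation measure of $g$ on $I$ has a density bounded by $C|I|^\gamma$, and (23) yields

$$\int_Io_\varepsilon\big(f(t)+\mathcal H\xi(t)\big)\,dt\le C|I|^\gamma\varepsilon.\tag{24}$$

*Step 3. Iteration.* Start from $\xi^0\in L^\infty(0,T;P)$. Put $g^k=f+\mathcal H\xi^k$, and choose measurably $\xi^{k+1}(t)\in\mathcal Z(g^k(t))$ nearest to $\xi^k(t)$. Since $\|\xi^{k+1}(t)\|\le C(1+\int_0^t\|\xi^k\|)$, the iterates are uniformly bounded in terms of $\|\xi^0\|_\infty$. Take $r$ accordingly large.

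Let $d_k(t)=\int_0^t\|\xi^{k+1}-\xi^k\|\,ds$. For $k\ge1$ and $s\le t$, (5) gives

$$\|\xi^{k+1}(s)-\xi^k(s)\|\le o_{Cd_{k-1}(t)}\big(g^k(s)\big).$$

By (24), there is a partition $(t_j)$, independent of $k$, such that

$$d_k(t_j)\le d_k(t_{j-1})+\tfrac12d_{k-1}(t_j)\qquad(k\ge1).$$

Summation gives $\sum_{k\le l}d_k(t_j)\le2\sum_{k\le l}d_k(t_{j-1})+2d_0(T)$ for every $l$. Hence $\sum_kd_k(T)\le Cd_0(T)$. The iterates converge in $L^1$, and the limit solves (6) because $\mathcal Z$ has closed graph. Thus $\operatorname{Sol}(f)\ne\emptyset$ and

$$\operatorname{dist}\big(\xi^0,\operatorname{Sol}(f)\big)\le Cd_0(T).$$

Finally, let $\varepsilon=\|\Delta_f[\xi]\|_\infty^{1/2}$. If $\varepsilon>1$, then (22) follows from (11). If $\varepsilon\le1$, then (10) and (11) bound $\|\xi\|_\infty$ uniformly, and we take $\xi^0=\xi$. By Proposition 3.1, $\xi(t)$ is within $C\varepsilon$ of $\mathcal Z(g')$ for some $g'$ with $|g'-g^0(t)|\le C\varepsilon$. Therefore

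$$d_0(T)\le C\varepsilon+\int_0^To_{C\varepsilon}(g^0(t))\,dt\le C\varepsilon,$$

which proves (22). ∎

The exponent $1/2$ is optimal for every load. For the scalar equation $x=f$, the gap is $\frac{\omega_1}2|x-f|^2$, and one may take $x=f+\varepsilon$. The next example shows the role of the conditions on the load.

**Example 3.7:** Take $T=1$, $\mathbf X_1=\mathbb R$, $P_1=[-1,1]$, $\mathbf X_2=\mathbf V_2=\{0\}$, $\mathbf M=\mathrm{id}$ and

$$F=x,\qquad J_1=-x^2/2,\qquad\Upsilon=0,\qquad Q=\mathcal S_1x=\int_0^tx\,ds,\qquad u'=|x|,\quad u(0)=0.$$

All hypotheses, including $\mathfrak h(SA)$, hold. The problem reads $x\in\operatorname{Sign}(g)$, where $g=f-\int_0^tx\,ds$ and $\operatorname{Sign}(0)=[-1,1]$. By monotonicity it has at most one solution. Also $\Delta\le|g|-gx$.

(i) *There is no error bound on a $C^1$-open set of loads.* Let $f\in C^1$ satisfy $|f(0)|<\frac14$ and $\|f'\|_\infty<\frac12$. The solution reaches $g=0$ before time $\frac12$, and afterwards $x=f'$. Hence $u(1)\le\frac34$.

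Time stepping with mesh $h$ and values $\pm1$ has gap at most $2|g(t)-g(t_j)|\le3h$. However, it gives $u(1)=1$. Both its $L^1$ error and its error in $u(1)$ are therefore at least $\frac14$ for every $h$.

(ii) *No prescribed rate holds generically.* Let $\Pi$ be any nondecreasing function with $\Pi(0+)=0$. We show that the loads with $\|f\|_\infty<\frac14$ for which

$$\operatorname{dist}(x,\operatorname{Sol}(f))\le C\,\Pi\big(\|\Delta_f[x]\|_\infty^{1/2}\big)$$

holds, for some $C$ and all feasible $x$, form a meagre set.

By Theorem 3.5, loads having a solution $x$ are dense in this ball. For such a load, $g$ vanishes somewhere in $(0,1)$. Otherwise $x$ would be constant, equal to $1$ or $-1$, and $g(1)$ would have the opposite sign. Let $\tilde g=\operatorname{sign}(g)(|g|-\beta)_+$, which vanishes on an interval $I$ with $0<|I|\le\beta$. Let $\tilde x=0$ on $I$ and $\tilde x=x$ elsewhere. Then $\tilde x$ solves the problem for $\tilde f=\tilde g+\int_0^t\tilde x\,ds$, and $\|\tilde f-f\|_\infty\le2\beta$.

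Let $x_k$ equal $\tilde x$ off $I$ and alternate between $\pm1$ on $2k$ equal parts of $I$. For any load $\hat f$, both $x_k$ and $\tilde x$ have gap at most $2\|\hat f-\tilde f\|_\infty+1/k$, whereas $\|x_k-\tilde x\|_1=|I|$. Since there is at most one solution, the bound with a fixed $C$ fails in a neighbourhood of $\tilde f$. The loads satisfying it with a fixed integer $C$ are thus nowhere dense.

**Remark 3.1:** Step 3 of Proposition 3.4 compensates a change of the history by a change of the load. This is why $Q$ must take values in $\mathbf Y_1$, and why $f_3$ is part of the load when $\Upsilon$ depends on the history. We do not know whether Theorem 3.5 holds for smaller classes of continuous loads. We also do not know whether (22) holds for almost every load in the undiscretized contact problem below.

## 4. Application to quasistatic contact problems of two elastic bodies

We consider the model of [1, 2], with spatially homogeneous laws. For $i=1,2$, let $\mathbb B_i$ be a bounded Lipschitz domain in dimension two or three. Its boundary consists of a clamped part $\Sigma_1^i$ of positive measure, a traction part $\Sigma_2^i$, a part $\Sigma_3^i$ facing a foundation, and the common interface $\Sigma_4$. In this section the subscripts $\nu$ and $\tau$ denote normal and tangential components. Given layer thicknesses $\bar g_i\ge0$, put

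$$\mathbb V_i=\{\boldsymbol v\in H^1(\mathbb B_i):\boldsymbol v=\boldsymbol 0\text{ on }\Sigma_1^i\},\qquad\mathbb K_i=\{\boldsymbol v\in\mathbb V_i:v_\nu\le\bar g_i\text{ on }\Sigma_3^i\}.$$

**Problem 4.1:** Find $\boldsymbol x\in L^1(0,T;\mathbb K_1)$, $\boldsymbol z\in L^1(0,T;\mathbb K_2)$ and $u\in C([0,T];L^2(\Sigma_3^1))$ such that $u'=h(t,u,x_\nu)$, $u(0)=u_0$ and, for a.e. $t$ and all $\boldsymbol y\in\mathbb K_1$, $\boldsymbol v\in\mathbb K_2$,

$$
\begin{aligned}
&\int_{\mathbb B_1}\Big(\mathcal A^1(t,\boldsymbol\varepsilon(\boldsymbol x))+\int_0^t\mathcal L(t-s)\boldsymbol\varepsilon(\boldsymbol x(s))\,ds\Big):\boldsymbol\varepsilon(\boldsymbol y-\boldsymbol x)+\int_{\Sigma_4}\psi_1^\circ(z_\nu,x_\nu;y_\nu-x_\nu)\\
&\quad+\int_{\Sigma_3^1}\Big(u(y_\nu-x_\nu)+j_1^\circ(x_\nu;y_\nu-x_\nu)+\mathcal G_b(x_\nu)(|\boldsymbol y_\tau|-|\boldsymbol x_\tau|)\Big)\ge\langle f_1^0+f_1,\boldsymbol y-\boldsymbol x\rangle,\\[4pt]
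&\int_{\mathbb B_2}\Big(\mathcal A^2(t,\boldsymbol\varepsilon(\boldsymbol z)):\boldsymbol\varepsilon(\boldsymbol v-\boldsymbol z)+\mathcal G(\boldsymbol\varepsilon(\boldsymbol v))-\mathcal G(\boldsymbol\varepsilon(\boldsymbol z))\Big)\\
&\quad+\int_{\Sigma_3^2}j_2^\circ(z_\nu;v_\nu-z_\nu)+\int_{\Sigma_4}\psi_2^\circ(x_\nu,z_\nu;v_\nu-z_\nu)\ge\langle f_2^0+f_2,\boldsymbol v-\boldsymbol z\rangle.
\end{aligned}
$$

Here $f_i^0\in C([0,T];\mathbb V_i^*)$ are fixed forces, which include the surface tractions. We impose the following conditions.

$\underline{\mathfrak h(\mathcal A)}$: Each $\mathcal A^i$ is continuous, has linear growth, and is strongly monotone in the strain, uniformly in $t$. The tensor $\mathcal L$ is continuous. The function $\mathcal G$ is convex with at most quadratic growth.

$\underline{\mathfrak h(h,\mathcal G_b)}$: The function $h$ is continuous and uniformly Lipschitz in its last two arguments. The friction bound $\mathcal G_b$ is nonnegative and Lipschitz.

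$\underline{\mathfrak h(j,\psi)}$: The functions $j_i$ and $\psi_i$ are continuous, uniformly Lipschitz in their last argument, and satisfy the scalar form of $\mathfrak h(J)$.

We take $\mathbf Y_2$ to be the space of $L^2$ body forces on $\mathbb B_2$. We take $\mathbf Y_1=\mathbb V_1^*$, whose elements are generated by $L^2$ prestress fields. If $\mathcal L=0$, we may instead take for $\mathbf Y_1$ the sums of an $L^2$ body force and an $L^2$ pressure on $\Sigma_3^1$.

**Theorem 4.1:** *Assume $\mathfrak h(\mathcal A)$, $\mathfrak h(h,\mathcal G_b)$ and $\mathfrak h(j,\psi)$, with constants of arbitrary size.*

(i) *For a dense $G_\delta$ set of loads in $C([0,T];\mathbf Y_1\times\mathbf Y_2)$, all conclusions of Theorem 3.5 hold for Problem 4.1.*

(ii) *Suppose in addition that the bodies are polyhedral, that $\mathcal L$ is Lipschitz, that $f_i^0=0$, and that $\mathcal A^i,\mathcal G,\mathcal G_b,j_i,\psi_i$ are semialgebraic and independent of $t$. Discretize in space by linear finite elements, with nodal constraints and boundary quadrature with positive weights. Then (22) holds for a prevalent set of discrete loads, with a constant depending on the load and the mesh.*

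**Proof:** Take $\mathbf X_i=\mathbb V_i$, $P_i=\mathbb K_i$, $\mathbf U=L^2(\Sigma_3^1)$, $A=0$ and $\mathbf V_2=\{0\}$. Let $\mathbf M$ and $\mathbf N$ be the trace operators into $L^2$, which are compact. Let $F$ and $G$ be the elasticity operators minus $f_i^0$. They satisfy $\mathfrak h(F,G)$ by Korn's inequality, with $L_F=L_G=0$. The memory stress and the pressure $u$ define $Q$, which is linear and bounded into $\mathbf Y_1$. The friction integral defines $\Upsilon$, and the integral of $\mathcal G$ defines $\varphi$. They satisfy $\mathfrak h(\Upsilon,\varphi)$ because $\mathcal G_b$ is nonnegative and Lipschitz.

Define $J_i$ by integrating $j_i(r)$ and $\psi_i(e,r)-\psi_i(e,0)$. By relaxed monotonicity, these integrands become convex in $r$ after adding a quadratic, so they are regular in Clarke's sense. Hence $J_i^\circ$ equals the integral of the pointwise derivatives [17, Section 2.7], and $\mathfrak h(J)$ follows from the Cauchy–Schwarz inequality.

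Finally, take $\eta_0=0$. The friction term is then nonpositive, and the terms in $j_i$ and $\psi_i$ are at most $C\|\xi\|$. Since $\varphi$ has an affine minorant,

$$\Phi(t,g,\xi,0)\le-c\|\xi\|^2+C(1+\|g\|)\|\xi\|+C.$$

This gives $\mathfrak h(C)$, and Theorem 3.5 proves (i).

The same verification applies to the discrete problem. Its spatial integrals are finite sums, so the data listed in $\mathfrak h(SA)$ are semialgebraic. For bounded displacements, the memory stress and $u$ are uniformly Lipschitz in time. Thus $\mathfrak h(SA)$ holds, and Theorem 3.6 proves (ii). ∎
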